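# THE COST OF A PREDETERMINED ORDER OF CAPACITY EXPANSION PROJECTS UNDER UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *A finite set of projects may be built, irreversibly and without lead times, to serve a random demand. Installation and fixed costs are subadditive. The variable cost increases with the demand and decreases as projects are added, and is otherwise arbitrary. The demand is driven by a stochastically monotone Markov level and by an economy with $I$ states, both observed.*

*We show that some order of the projects, fixed in advance and timed sequentially, has an expected discounted cost at most $66I$ times that of a planner who knows the whole future. When the order may be revised, the ratio is at most $1600\sqrt I$. These bounds do not depend on the number of projects, their interactions or the discount factor, and both rates of growth in $I$ are best possible. In finite models an order with a guarantee of the same form can be computed from polynomially many static selection problems.*

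Keywords: Capacity expansion; sequencing; adaptivity gap; value of information.

**Résumé.** — *Des projets irréversibles, sans délai de construction, doivent servir une demande aléatoire. Les coûts d'installation et les coûts fixes sont sous-additifs; le coût variable croît avec la demande et décroît avec l'ensemble des projets réalisés. La demande dépend d'un niveau markovien stochastiquement monotone et d'une économie à $I$ états, tous deux observés. Il existe alors un ordre fixé d'avance dont le coût espéré ne dépasse pas $66I$ fois celui d'un décideur connaissant l'avenir. Si l'ordre est libre, ce rapport est au plus $1600\sqrt I$. Les deux ordres de grandeur en $I$ sont optimaux.*

## 1. INTRODUCTION

In this paper we ask how much is lost by deciding the order of capacity expansion projects before the demand is known, leaving only their dates open.

Under certainty the sequencing of $K$ projects can be treated by dynamic programming over their subsets (Erlenkotter [1973]; *see* Erlenkotter and Rogers [1977] for interacting operating costs). Manne [1961] and Bean, Higle and Smith [1992] reduced certain stochastic expansion problems to deterministic ones. Venezia [1982] considered finitely many projects, operating costs of any shape, and a growing demand governed by a Markov economy. He obtained optimal policies for a given order, where there are $K+1$ capacity states, and for a free order, where there are $2^K$. His analysis does not say what the second problem gains over the first, or how to find a good order without solving the second.

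We answer these questions up to constant factors. Let $W^o$ be the minimal expected cost under the best predetermined order, $W$ the minimal cost with a free order, and $W^c$ the minimal cost of a clairvoyant planner. Clearly $W^c\le W\le W^o$. For subadditive capital costs, monotone variable costs and the monotone demand processes of Section 2, we prove

$$W^o\le 24e\,I\,W^c,\qquad W\le 1600\sqrt I\;W^c. \tag{1.1}$$

These processes include Venezia's. The case $I=1$ already contains random walks, geometric random walks and first-order autoregressions with a nonnegative coefficient. For them one order is within an absolute constant of perfect foresight, whether the projects are substitutes, complements or a mixture of both. The constants are large, and the interest of (1.1) lies in the quantities that do not appear in it.

The closest earlier guarantees concern requirements described by a single number, such as a peak demand or a total duration of use. There a geometrically increasing budget gives a constant ratio, and in several cases the ratio $e$ (Azar *et al.* [1999], Chrobak *et al.* [2008], Lotker *et al.* [2008], Lin *et al.* [2010]). We use that device too. With nonlinear costs and fluctuating demand, however, the requirement is an entire load-duration curve. The curves of different futures cross, and may call for unrelated sets of projects.

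For general covering requirements, Gupta, Kehne and Levin [2023] obtain logarithmic ratios under independence, and Gao *et al.* [2025] obtain ratios that depend on the strength of the correlations. Coester and Tudose [2026] treat Markov requests in time polynomial in the number of configurations, which here is $2^K$. Huang and Ahmed [2009] and Yu and Shen [2024] give data-dependent bounds on the value of multistage planning in mixed-integer linear capacity models. We know of no earlier bound of the form (1.1) for arbitrary monotone variable costs.

In Section 3 we prove the first inequality. The intuitive reason for it is as follows. In a monotone process, the time spent above any given demand is unlikely to fall far short of a certain mean duration. In a particular future it may still fall short for some demands, and a design made for that future may be weak just there. But six designs made for independent futures are seldom weak in the same place, and their union is everywhere as strong as the best of them. Hence a design for the mean durations costs only a constant factor more than a clairvoyant design. For each economic state the mean durations increase with the level, so a geometric budget can be applied.

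In Section 4 we let the order vary and prove the second inequality. Buying the solutions of simulated futures is an idea of Gupta *et al.* [2004], and a square-root balance between common and individual purchases appears in Jia *et al.* [2005]. In Section 5 we show that neither $I$ nor $\sqrt I$ can be replaced by a smaller order of magnitude, and that monotonicity of the demand process cannot be dropped.

## 2. THE MODEL

Let $N=\{1,\dots,K\}$ be the set of projects. Enlarging the system from $A$ to $A'\supseteq A$ costs $M(A')-M(A)$. Serving the demand $x\ge0$ for one period with the projects in $A$ costs $p(A)+v_A(x)$. We assume:

(C1) $M$ and $p$ are finite, vanish at $\emptyset$, and are nondecreasing and subadditive. Subadditivity means $M(A\cup A')\le M(A)+M(A')$.

(C2) $v_A(x)\in[0,\infty]$ is nondecreasing in $x$ and nonincreasing in $A$.

If marginal costs are nonnegative, Venezia's assumption that they fall with capacity implies (C2). Infinite values allow rigid capacities. Condition (C1) is a restriction that he does not impose. It holds, in particular, when installation and fixed costs add up over projects.

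In period $t=0,1,\dots$ the economy is in a state $s_t\in\{1,\dots,I\}$, and there is a *level* $z_t$ in a closed subset of the real line. These variables and the demand $X_t\ge 0$ satisfy

$$s_{t+1}=f(s_t,\xi_{t+1}),\qquad z_{t+1}=g(s_t,z_t,\xi_{t+1}),\qquad X_t=d(s_t,z_t,\eta_t). \tag{2.1}$$

Here $(\xi_t)$ and $(\eta_t)$ are i.i.d. sequences, independent of each other and of $(s_0,z_0)$. The three maps are measurable, and:

(D) $g$ and $d$ are nondecreasing in the level.

Venezia's demand is the case $z_t=t$, $d(i,t,\eta)=F_{it}^{-1}(\eta)$ with $\eta$ uniform. Condition (D) is then his growth assumption $F_{it}\ge F_{i,t+1}$. A stochastically monotone Markov demand is the case $I=1$, $X_t=z_t$.

A policy observes $(s_t,z_t,X_t)$ and then chooses $A_t\supseteq A_{t-1}$, where $A_{-1}=\emptyset$. Randomization is allowed. For a discount factor $0<\beta<1$, its cost is

$$E\sum_{t\ge0}\beta^t\,[M(A_t)-M(A_{t-1})+p(A_t)+v_{A_t}(X_t)]. \tag{2.2}$$

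The infimum of (2.2) is $W$. For $W^o$ we require all the $A_t$ to be initial segments of one ordering of $N$, chosen before any observation. For $W^c$ we let $A_t$ depend on the whole trajectory. Assumptions (C1), (C2) and (D) are in force throughout.

It is convenient to replace discounting by a random horizon. Let $\tau$ be independent of everything else, with $P(\tau\ge t)=\beta^t$. Put $h(A)=M(A)+p(A)/(1-\beta)$, which again satisfies (C1). Then (2.2) equals

$$E\Big[h(A_\tau)+\sum_{t\le\tau}v_{A_t}(X_t)\Big]. \tag{2.3}$$

Define the random variable

$$\Phi=\min_{A\subseteq N}\Big[h(A)+\sum_{t\le\tau}v_A(X_t)\Big]. \tag{2.4}$$

Since $A_t\subseteq A_\tau$, (C2) gives

$$W^c\ge E\Phi. \tag{2.5}$$

We may therefore assume $E\Phi<\infty$. From now on a "period" is a time $t\le\tau$. We write $P_t$ and $E_t$ for probability and expectation given the observations through $t$ and the event $\tau\ge t$. Under $P_t$, the law of the later periods depends only on $(s_t,z_t)$.

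Our policies work in *stages* $k=0,1,\dots$, with budgets $B_k\uparrow\infty$. Stage 0 is entered in period 0. Several stages may be entered in one period, which then belongs to the last of them. To each stage we charge $h(S)$ for every set $S$ it adds to the system, and the variable costs of its periods. By subadditivity the charges cover (2.3). We call the policy *$\Gamma$-staged* if:

(S1) it leaves stage $k$ only in a period where $P_t(\Phi\le B_k)<1/2$;

(S2) the expected charge to stage $k$, given the history at entry, is at most $\Gamma B_k$.

By lemma A.1 in the appendix, if such a policy exists for every sequence of budgets, the infimum of their costs is at most $2e\,\Gamma\,E\Phi$.

## 3. THE LOSS FROM PREDETERMINING THE ORDER

We first define the mean durations. Below, $U$ denotes an upper half-line of demands, which may be open, closed or empty. Call $t$ an *$(i,z,U)$-period* if $s_t=i$, $z_t\le z$ and $X_t\in U$. Let

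$$n_{iz}(U)=1+\sup_{z'\le z}E\big[\text{number of }(i,z,U)\text{-periods }t\ge1\ \big|\ s_0=i,\ z_0=z'\big]. \tag{3.1}$$

This number lies between $1$ and $1/(1-\beta)$, and is nondecreasing in $z$ and in $U$.

The next lemma is a form of the "new better than used" property of monotone chains (*cf.* Brown and Chaganty [1983]).

LEMMA 3.1: (a) *Given the history at a stopping time $\sigma\le\tau$, the expected number of $(i,z,U)$-periods $t\ge\sigma$ is at most $n_{iz}(U)$.*

(b) *Suppose $s_t=i$ and $z_t\ge z$. Let $L(U)$ be the number of periods after $t$ with economic state $i$ and demand in $U$. Then*

$$P_t\big(1+L(U)\le b\big)\le b/n_{iz}(U)\qquad\text{for all }b\ge0 .$$

*Proof:* For (a), apply the Markov property at the first $(i,z,U)$-period from $\sigma$ on.

For (b) we may take $z_t=z$, since $n_{iz}$ increases with $z$. We may also take $b$ to be a positive integer. Put $\rho=P_t(L(U)\ge b)$.

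Let $Y$ be the count in (3.1) for a starting level $z'\le z$. Run the processes started at $(i,z')$ and $(i,z)$ with the same noise and horizon. Their economic states coincide, and by (D) their levels and demands remain ordered. Hence $P(Y\ge b)\le\rho$.

Whenever the count reaches a multiple of $b$, the process is again in economic state $i$ at a level not above $z$. Thus $P(Y\ge jb)\le\rho^j$ for every $j$. If $\rho=1$ there is nothing to prove, and otherwise

$$1+EY=\sum_{l\ge0}P(Y\ge l)\le\frac b{1-\rho}.$$

Taking the supremum over $z'$ gives $1-\rho\le b/n_{iz}(U)$, which is the assertion.

Q.E.D.

We use these durations to evaluate a set of projects. Write $U_A(\lambda)=\{y:v_A(y)>\lambda\}$ and

$$\omega_{izx}(A)=\int_0^{v_A(x)}n_{iz}\big(U_A(\lambda)\big)\,d\lambda. \tag{3.2}$$

This is nondecreasing in $z$ and $x$. When $X_t\le x$ we have $v_A(X_t)=\int_0^{v_A(x)}1\{X_t\in U_A(\lambda)\}\,d\lambda$. Lemma 3.1(a) therefore gives

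$$E_\sigma\sum_{t=\sigma}^{\tau}v_A(X_t)\,1\{s_t=i,\ z_t\le z,\ X_t\le x\}\le\omega_{izx}(A). \tag{3.3}$$

The following lemma is the main step. The set $A$ in it may depend on the demands in any manner.

LEMMA 3.2: *Fix $i,z,x$. Let $(A,D)$ be a random pair formed by a set of projects and a finite list of demands. Let $L(U)$ be the number of entries of $D$ in $U$, and let $V=\sum_{y\in D}v_A(y)$. Suppose that*

$$P\big(1+L(U)\le b\big)\le 2b/n_{iz}(U)\qquad\text{for all }U\text{ and all }b\ge0. \tag{3.4}$$

*If $A^1,\dots,A^6$ are independent copies of $A$, and $A^0$ is a fixed set, then*

$$E\,\omega_{izx}(A^0\cup A^1\cup\dots\cup A^6)\le 6\,[\,v_{A^0}(x)+EV\,].$$

*Proof:* Write $n=n_{iz}$, and let $S$ be the union. By (C2), $v_S(x)\le v_{A^0}(x)$ and $U_S(\lambda)\subseteq U_{A^j}(\lambda)$. Hence

$$\omega_{izx}(S)\le\int_0^{v_{A^0}(x)}\min_{1\le j\le6}n\big(U_{A^j}(\lambda)\big)\,d\lambda. \tag{3.5}$$

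Fix $\lambda$, and put

$$U=U_A(\lambda),\qquad \mu=E[1+L(U)],\qquad q(r)=P(n(U)>r).$$

The random half-line $U$ has finitely many possible values, and they are nested. For $r>0$ with $q(r)>0$, let $U_r$ be the smallest of them with $n(U_r)>r$. On the event $n(U)>r$ we have $U\supseteq U_r$. Applying (3.4) to the fixed half-line $U_r$ gives

$$P(1+L(U)>b)\ \ge\ q(r)-P(1+L(U_r)\le b)\ \ge\ q(r)-2b/r .$$

Integration over $0\le b\le rq(r)/2$ yields $\mu\ge r\,q(r)^2/4$. Consequently

$$E\min_{1\le j\le 6}n\big(U_{A^j}(\lambda)\big)=\int_0^\infty q(r)^6\,dr\le\int_0^\infty\min\{1,(4\mu/r)^3\}\,dr=6\mu .$$

Insert this in (3.5), and use $\int_0^\infty L(U_A(\lambda))\,d\lambda=V$.

Q.E.D.

We now introduce two deterministic selection problems:

$$\varphi(x)=\min_A\,[h(A)+v_A(x)],\qquad \Psi_i(z,x)=\min_A\,[h(A)+\omega_{izx}(A)].$$

LEMMA 3.3: *If $P_t(\Phi\le B)\ge1/2$, then $\varphi(X_t)\le B$, and*

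$$\Psi_{s_t}(z_t,x)\le6\,[\varphi(x)+B]\qquad\text{for every }x.$$

*Proof:* The first assertion follows from $\Phi\ge\varphi(X_t)$.

For the second, let $A$ be a minimizer in (2.4). Let $D$ list the demands of the periods after $t$ whose economic state is $s_t$. Give $(A,D)$ its law under $P_t(\,\cdot\mid\Phi\le B)$. The conditioning at most doubles probabilities, so lemma 3.1(b) gives (3.4) for $(i,z)=(s_t,z_t)$. Moreover $h(A)+V\le B$.

Let $A^0$ attain $\varphi(x)$. By subadditivity and lemma 3.2, the union $S$ of that lemma satisfies

$$E[h(S)+\omega_{izx}(S)]\le h(A^0)+6v_{A^0}(x)+6E[h(A)+V]\le6\varphi(x)+6B .$$

Some realization of $S$ does at least as well as this average.

Q.E.D.

For a budget $B$, call a demand $x$ *admissible* if $\varphi(x)\le B$. Call a level $z$ *admissible in state $i$* if $\Psi_i(z,x)\le12B$ for every admissible $x$. A period is *$B$-admissible* if both its demand and its level are admissible. By lemma 3.3,

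$$P_t(\Phi\le B)\ge1/2\quad\Longrightarrow\quad\text{period }t\text{ is }B\text{-admissible}. \tag{3.6}$$

For each $i$ there is one set $S_i(B)$ with $h(S_i(B))+\omega_{izx}(S_i(B))\le12B$ for all admissible pairs $(z,x)$. Otherwise each of the finitely many sets would fail at some admissible pair. They would then all fail at the coordinatewise maximum of these pairs, which is admissible, a contradiction. If there is no admissible pair we take $S_i(B)=\emptyset$.

Apply (3.3) along a nondecreasing sequence of admissible pairs that eventually dominates each admissible pair. Monotone convergence gives, at every stopping time $\sigma\le\tau$,

$$h(S_i(B))+E_\sigma\sum_{t=\sigma}^\tau v_{S_i(B)}(X_t)\,1\{s_t=i,\ t\text{ is }B\text{-admissible}\}\le12B. \tag{3.7}$$

PROPOSITION 3.1: *Under* (C1), (C2) *and* (D), $\ W^o\le24e\,I\,W^c\le 66\,I\,W^c$.

*Proof:* Given the budgets, list the projects of

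$$S_1(B_0),\dots,S_I(B_0),\ S_1(B_1),\dots,S_I(B_1),\ \dots,$$

omitting repetitions and putting unused projects last. This order does not depend on any observation.

On entering stage $k$, install $S_1(B_k),\dots,S_I(B_k)$. Pass to stage $k+1$ as soon as the current period is not $B_k$-admissible. The installed set is always an initial segment of the list.

Condition (S1) follows from (3.6). All periods of stage $k$ are $B_k$-admissible, and in state $i$ their variable cost is at most $v_{S_i(B_k)}(X_t)$. Summing (3.7) over $i$ gives (S2) with $\Gamma=12I$. The result follows from lemma A.1 and (2.5).

Q.E.D.

The order just constructed uses only the problems $\varphi$ and $\Psi_i$. Suppose there are $\ell$ levels and $m$ possible demands $x_1<\dots<x_m$. By a *static problem* we mean

$$\min_A\Big[h(A)+\sum_{j=1}^m w_j\,v_A(x_j)\Big],\qquad w_j\ge0,$$

with the convention $0\cdot\infty=0$. This is the choice of one system for one known load-duration curve.

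PROPOSITION 3.2: *In such a finite model, suppose an algorithm solves static problems within a factor $\alpha\ge1$. Then $m+I\ell m$ calls to it determine an order whose cost, under optimal timing, is at most $48\alpha(1+\alpha)\,I\,W^c$. If the data are rational, and the algorithm and the evaluation of $M,p,v$ take polynomial time, the order and its optimal timing are found in polynomial time.*

*Proof:* Put $n_j=n_{iz}([x_j,\infty))$. These numbers decrease with $j$, and by (3.1) they are obtained from systems of linear equations. Summation by parts in (3.2) gives

$$\omega_{izx_l}(A)=\sum_{j<l}(n_j-n_{j+1})\,v_A(x_j)+n_l\,v_A(x_l).$$

Thus all the $\varphi(x_l)$ and $\Psi_i(z,x_l)$ are static problems. Let $\hat\varphi$ and $\hat\Psi_i$ be the values of the sets returned, and put $\gamma=6\alpha(1+\alpha)$.

For a budget $B$, let $\hat x$ be the largest demand with $\hat\varphi(\hat x)\le\alpha B$. Let $\hat z_i$ be the largest level with $\hat\Psi_i(\hat z_i,\hat x)\le\gamma B$, and let $S_i(B)$ be the corresponding set. Now call a period admissible if $X_t\le\hat x$ and $z_t\le\hat z_{s_t}$. If $\hat x$ or $\hat z_i$ does not exist, take $S_i(B)=\emptyset$ and admit no period in state $i$.

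If $P_t(\Phi\le B)\ge1/2$, lemma 3.3 gives $X_t\le\hat x$ and $\Psi_{s_t}(z_t,\hat x)\le6(1+\alpha)B$. Hence $z_t\le\hat z_{s_t}$, and (3.6) still holds. By (3.3), so does (3.7), with $\gamma B$ in place of $12B$. The policy of proposition 3.1 is therefore $\gamma I$-staged.

Take $B_k=2^kB_0$, with $\gamma B_0$ below every positive value returned. Stage 0 then costs nothing, and lemma A.1 bounds the total cost by $8\gamma I\,E\Phi$. The sets no longer change once $B_k$ exceeds all finite values returned, so polynomially many budgets suffice. Finally, optimal timing for a given order is a discounted Markov decision problem with at most $(K+1)I\ell m$ states, which linear programming solves.

Q.E.D.

For fixed $I$, a constant-factor algorithm for static selection thus yields one for the sequencing problem with $2^K$ capacity states.

## 4. THE VALUE OF FORESIGHT WHEN THE ORDER IS FREE

The factor $I$ arose because each stage provides separately for every economic state. With a free order we can provide jointly for the likely situations, and postpone the set $S_i(B)$ until an unlikely one occurs in state $i$.

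PROPOSITION 4.1: *Under* (C1), (C2) *and* (D), $\ W\le1600\sqrt I\;W^c$.

*Proof:* A stage with budget $B$ will last exactly as long as $P_t(\Phi\le B)\ge1/2$. Then (S1) holds, and by (3.6) all periods of the stage are $B$-admissible. We shall obtain (S2) with $\Gamma=290\sqrt I$. Since $2e\cdot290<1600$, lemma A.1 and (2.5) then give the result.

Fix the history at entry into the stage. For the rest of the proof $P$ is the conditional law of the whole trajectory, including $\tau$. A *scenario* is a draw from $P$.

Let $G=\{\Phi\le B\}$. On $G$, let $A$ be a minimizer in (2.4), and put

$$V_i=\sum_{t\le\tau,\ s_t=i}v_A(X_t).$$

Off $G$, put $A=\emptyset$ and $V_i=0$. With $\mu_i=EV_i$ we have

$$h(A)\le B,\qquad \sum_i\mu_i\le B. \tag{4.1}$$

*Likely situations.* Let $Z_i$ and $Y_i$ be the largest level and the largest demand among the periods of the stage spent in state $i$. Both are $-\infty$ if there are no such periods.

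Fix $u>0$. If $P(Z_i>-\infty)\le u$, let $Q_i(u)$ be empty. Otherwise choose quantiles $z,x$ with

$$P(Z_i\ge z)\ge u\ge P(Z_i>z),\qquad P(Y_i\ge x)\ge u\ge P(Y_i>x),$$

and let $Q_i(u)=\{(z',x'):z'\le z,\ x'\le x\}$. In both cases

$$P\big(\text{some period of the stage has }s_t=i,\ (z_t,X_t)\notin Q_i(u)\big)\le2u. \tag{4.2}$$

Suppose $Q_i(u)$ is not empty, and put $H=G\cap\{Z_i\ge z\}$ and $H'=G\cap\{Y_i\ge x\}$. Stop at the first period of the stage with $s_t=i$ and $z_t\ge z$. There $G$ has conditional probability at least $1/2$, so

$$P(H)\ge P(Z_i\ge z)/2\ge u/2 .$$

In the same way $P(H')\ge u/2$.

Let $L(U)$ count all the periods of the scenario with state $i$ and demand in $U$. Lemma 3.1(b), applied at the first of these two stopping times, gives

$$P\big(1+L(U)\le b,\ Z_i\ge z\big)\le P(Z_i\ge z)\,b/n_{iz}(U).$$

Hence (3.4) holds under $P(\,\cdot\mid H)$. Since $v_A(x)\le V_i$ on $H'$, we also have

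$$E[V_i\mid H]\le2\mu_i/u,\qquad E[v_A(x)\mid H']\le2\mu_i/u. \tag{4.3}$$

*One round of simulation.* For $u<1$, draw seven groups of $\lceil6/u\rceil$ scenarios, independently of each other and of the actual future. Install the sets $A$ of all these scenarios. By (4.1) the charge is at most $49B/u$.

The round *succeeds for $i$* if $Q_i(u)$ is empty, or if each of the first six groups contains a scenario in $H$ and the seventh contains one in $H'$. It fails with probability at most $7(1-u/2)^{6/u}\le7e^{-3}<1/2$.

Suppose $Q_i(u)$ is not empty, and condition on success. The first qualifying scenarios of the seven groups are then independent. Six have the law $P(\,\cdot\mid H)$, and the last has the law $P(\,\cdot\mid H')$. Apply lemma 3.2 conditionally on the last one, whose set serves as $A^0$. By (4.3), the union $S$ of the seven sets satisfies

$$E[\omega_{izx}(S)\mid\text{success}]\le24\mu_i/u. \tag{4.4}$$

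*The policy.* Put $u_r=2^{r/2}/\sqrt I$ for $r\ge 0$, and let $r^*$ be the first index with $u_{r^*}\ge1$. On entering the stage, perform independent rounds with the parameters $u_r$, $r<r^*$. Let $\kappa_i$ be the first round that succeeds for $i$, or $r^*$ if none does. Then $P(\kappa_i=r)\le2^{-r}$. Put $Q_i=Q_i(u_{\kappa_i})$, which is empty when $\kappa_i=r^*$.

During the stage, install $S_i(B)$ in the first period with $s_t=i$ and $(z_t,X_t)\notin Q_i$.

*The charges.* The rounds cost at most

$$\sum_r49B/u_r\le49B\sqrt I\sum_{r\ge0}2^{-r/2}.$$

By (3.3), (4.4) and (4.1), the periods with $(z_t,X_t)\in Q_{s_t}$ have expected variable cost at most

$$\sum_i\sum_r2^{-r}\,24\mu_i/u_r\le24B\sqrt I\sum_{r\ge0}2^{-3r/2}.$$

If $S_i(B)$ is installed, (3.7) bounds by $12B$ its charge together with the expected variable cost in state $i$ from that period to the end of the stage. By (4.2) these contributions have expectation at most

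$$\sum_i\sum_r2^{-r}\cdot2u_r\cdot12B\le24B\sqrt I\sum_{r\ge0}2^{-r/2}.$$

The two series are smaller than $3.42$ and $1.55$. The total is thus below $(73\cdot3.42+24\cdot1.55)B\sqrt I<290B\sqrt I$.

Q.E.D.

This policy uses exact conditional probabilities, and we make no claim about the time needed to compute it.

## 5. EXAMPLES

PROPOSITION 5.1: *For every $I\ge3$, over the models with $I$ economic states,*

$$\sup\frac{W^o}{W}\ge\frac{I-1}2,\qquad \sup\frac W{W^c}\ge\frac{\lfloor\sqrt{I-2}\rfloor}{13}.$$

*These bounds hold even with unit installation costs, no fixed costs, marginal costs nonincreasing in the set of projects, and demand determined by the economic state alone. For $I=1$, without these further restrictions, $\sup W^o/W\ge e$.*

*Proof:* The first two examples share the following construction. There are $m$ active states, and the demand in active state $i$ equals $i$. There are also an initial state and an absorbing state, both with zero demand. The level is constant.

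After period 0 the economy moves to a uniformly chosen active state, where an *episode* begins. An episode in state $i$ ends after each period with probability $w_i=\delta^{m+1-i}$, where $0<\delta<1/2$. We take $\beta=1-\delta^{m+1}$, and shall let $\delta$ tend to zero.

Each project costs 1 and *serves* certain active states. We put $p=0$ and

$$v_A(x)=\Lambda\sum_{j\text{ not served by }A}w_j\min\{1,(x-j+1)^+\}.$$

If state $i$ is served throughout an episode, the expected variable cost of the episode is at most

$$\Lambda\sum_{j<i}w_j/w_i\le2\Lambda\delta. \tag{5.1}$$

On the other hand, a period in which the current state $i$ is unserved costs at least $\Lambda w_i$. Allowing for the horizon, it is the last period of its episode with probability $1-\beta(1-w_i)\le(1+\delta)w_i\le 2w_i$. Consider a policy without foresight, and condition on the history at the start of an episode. If $q$ is the probability that the state is still unserved in the last period of the episode, then

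$$\text{expected variable cost of the episode}\ \ge\ \Lambda q/2. \tag{5.2}$$

The probability that the horizon falls within a given episode tends to zero with $\delta$.

*A predetermined order.* Let $m=I-2$ and $\Lambda=2m$. There is one episode, followed by absorption. There are $m$ projects, and project $i$ serves state $i$ only. Building the appropriate project when the episode begins gives $W\le1+2\Lambda\delta$.

Under a predetermined order, suppose the episode occurs in the state whose project has position $j$. By (5.2) the conditional cost is at least $j(1-q)+mq\ge j$. Hence $W^o\ge\beta(m+1)/2$, and the first bound follows as $\delta\to0$.

*A free order.* Let $k=\lfloor\sqrt{I-2}\rfloor$, $m=k^2$ and $\Lambda=2$, leaving any surplus states unused. After each episode the economy is absorbed with probability $1/k$. Otherwise a new episode begins in an independent, uniformly chosen active state. For every set of $k$ active states there is a project serving exactly those states.

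The number $R$ of episodes before absorption has mean $k$. A clairvoyant needs at most $\lceil R/k\rceil$ projects, so (5.1) gives $W^c\le2+4k\delta$.

Now take a policy without foresight, with cost $C$. We may tell it when episodes begin, since this can only help it. Let $\pi$ be the probability that it installs at least $k/2$ projects by time $\tau$, so that $C\ge\pi k/2$. Let $a_j$ be the probability that the $j$-th episode begins by time $\tau$. As $\delta\to0$, $a_j$ tends to $(1-1/k)^{j-1}$.

With probability at least $a_j-\pi$, the $j$-th episode begins with fewer than $k/2$ projects in place. Its state is then unserved with probability at least $1/2$. In that case, by (5.2), the expected installation and variable costs of the episode are at least $(1-q)+q=1$. Therefore

$$C\ge\frac12\sum_{j=1}^k(a_j-\pi)\ge\frac12\sum_{j=1}^ka_j-C .$$

It follows that $\liminf_{\delta\to0}W\ge k(1-e^{-1})/4$. Since $(1-e^{-1})/8>1/13$, the second bound follows.

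*One economic state.* This example is the known lower bound for online bidding (*see* Chrobak *et al.* [2008]) in our notation. Installation costs are additive, project $j$ costs $j+1$, and $p=0$. Let $v_A(x)=0$ if $A$ contains a project $j\ge x$, and $v_A(x)=\infty$ otherwise. The demands are i.i.d. on $\{1,\dots,K\}$, with $P(X_t\ge j)=1/j$. Building project $X_t$ whenever it is missing gives $W\le(2+\ln K)/(1-\beta)$.

Given an order, let $b_1<\dots<b_r=K$ be its successive record values, and put $b_0=0$. Project $b_l$ must be built in period 0 whenever $X_0>b_{l-1}$. Since $y\ge e\ln y$, the cost is at least

$$\sum_l\frac{b_l+1}{b_{l-1}+1}\ge e\ln(K+1).$$

Let $\beta\to0$ and $K\to\infty$.

Q.E.D.

Together with propositions 3.1 and 4.1, this shows that the worst ratios $W^o/W$ and $W^o/W^c$ are of order $I$, and that the worst ratio $W/W^c$ is of order $\sqrt I$. For $I=1$ the worst ratio $W^o/W$ lies between $e$ and $24e$; its exact value remains open.

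The first two examples can also be read as models with one economic state, by calling the former economic state the level. The map $g$ is then not monotone, and both ratios grow without bound with $m$. Thus (D) cannot be omitted from proposition 3.1 or 4.1.

## APPENDIX

The following is the usual calculation for geometric budgets (*cf.* Lotker *et al.* [2008], Section 5), with an extra factor 2 that comes from (S1).

LEMMA A.1: *Suppose $E\Phi<\infty$. A $\Gamma$-staged policy almost surely enters finitely many stages by time $\tau$, and its cost is at most*

$$\Gamma B_0+2\Gamma\sum_{k\ge0}B_{k+1}P(\Phi>B_k). \tag{A.1}$$

*The first term may be omitted if stage 0 has zero expected charge. For $B_k=2^kB_0$, the second term is at most $8\Gamma E\Phi$. The infimum of* (A.1) *over all sequences of budgets is at most $2e\,\Gamma E\Phi$.*

*Proof:* By (S1), the event $\Phi>B_k$ has conditional probability above $1/2$ at the moment when stage $k+1$ is entered. That stage is therefore entered with probability at most $2P(\Phi>B_k)$, which tends to zero. Summing (S2) over the stages gives (A.1).

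For $B_k=2^kB_0$, the budgets smaller than $\Phi$ add up to at most $2\Phi$. Hence $\sum_kB_{k+1}1\{\Phi>B_k\}\le4\Phi$.

Finally take $B_k=\varepsilon e^{k+\theta}$, with $\varepsilon>0$ and $0\le\theta\le1$. Then

$$\int_0^1\sum_{k\ge0}B_{k+1}1\{\Phi>B_k\}\,d\theta=e\int_0^\infty\varepsilon e^y\,1\{\Phi>\varepsilon e^y\}\,dy\le e\,\Phi .$$

For some $\theta$, (A.1) is thus at most $e\Gamma(\varepsilon+2E\Phi)$. Let $\varepsilon\to0$.

Q.E.D.
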